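# The Statistical Price of One-Step Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional reinforcement learning (DistrRL) models the law of the return. Its one-step variant keeps only the randomness of the first transition, and was proposed as a simpler target. We show that, at a given state-action pair, this target is statistically *harder* than the full return distribution, and we determine by how much. From trajectories, the full distribution is learned to relative Wasserstein-1 accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ episodes. With $S$ states, the one-step distribution requires $\Theta\big(S/(\varepsilon^2\log(e+S\varepsilon))\big)$ episodes. If the learner can reset to visited states, the dependence on $S$ can be removed but a gap remains. With discount factor $\gamma$, the $n$-step distribution costs $\Theta\big((\varepsilon^{-2p}+\gamma^{2n}\varepsilon^{-3})/(1-\gamma)\big)$ transitions in the $p$-Wasserstein distance, up to a polylogarithmic factor when $p=3/2$. Two new estimators attain these lower bounds.

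## 1 Introduction

A reinforcement learning (RL) agent judges an action by the discounted sum of the rewards that follow it. Classical methods estimate the mean of this return, while DistrRL estimates its law (Bellemare et al., 2017; Rowland et al., 2018). For control, the distributional Bellman operator is not a contraction. Achab et al. (2023), building on Achab (2020), restore contractivity by averaging out everything that happens after the first transition. Their algorithms learn the law of the first reward plus the discounted value of the next state. They prove almost sure convergence without a rate, describe their target as much simpler than the full distribution, and suggest a multi-step extension as future work.

The one-step distribution is, however, the law of a conditional expectation. A trajectory provides a sample of the return, but no sample of its conditional expectation. This paper measures the resulting cost.

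**Related work.** For the full return distribution, Wasserstein-1 estimation is no harder than value estimation, up to logarithms (Rowland et al., 2024; Peng et al., 2024). Kaya and Hashemi (2026) and Cheng and Zhang (2026) give recent rates for categorical and quantile methods. We know of no minimax result for the one-step or $n$-step target. The closest work lies in two other areas.

The first is nested simulation (Gordy and Juneja, 2010). Multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) and its antithetic form (Bujok et al., 2015) reduce its cost for a fixed functional. Distribution functions have been treated under regularity assumptions (Giles et al., 2015; Giles and Haji-Ali, 2019), and Wang et al. (2022) prove lower bounds for functionals such as the median. We borrow the antithetic multilevel construction, but estimate the whole law with no regularity assumption. Plain nested simulation then uses $\varepsilon^{-4}$ rollouts, and we show that the optimal number is $\varepsilon^{-3}$.

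The second is the estimation of a population of coin biases (Tian et al., 2017). For $S$ equally weighted coins tossed $t$ times each, Vinayak et al. (2019) obtain the optimal error $(t\log S)^{-1/2}$ when $t$ lies roughly between $\log S$ and $S^{2/9}$. Also, estimating the $L_1$ distance between two distributions takes order $S/(\varepsilon^2\log S)$ samples when $\varepsilon$ is not too small (Valiant and Valiant, 2011; Jiao et al., 2018). That distance can be encoded as a Lipschitz functional of a one-step distribution, so this work already gives the order of our trajectory lower bound at moderate accuracies. Our result covers the whole law, unknown unequal weights and all sufficiently small $\varepsilon$, and identifies $\log(e+S\varepsilon)$ as the correct logarithm. Its lower bound uses moment matching, as in Wu and Yang (2016). Its upper bound estimates a smoothed functional without bias, as do Han et al. (2018) and Han and Shiragur (2021), but replaces their local polynomial approximations by a single convolution.

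**Contributions.**

- With resets, we find the minimax cost of the $n$-step distribution in terms of $\varepsilon$, $\gamma$ and $n$.
- With trajectories, we find the minimax cost of the one-step distribution in terms of $\varepsilon$ and $S$.
- We extend the lower bounds to the categorical fixed point of Achab et al. (2023). This limits any rate that can be added to their convergence theorem.

Section 2 defines the targets. Section 3 states the lower bounds, and Section 4 gives matching algorithms. Proofs are in the appendices.

**Notations.** We write $F_\nu$ for the cumulative distribution function (CDF) of $\nu$, and $\mathbf 1_y$ for the CDF of the Dirac measure $\delta_y$. For $1\le p<\infty$, the Wasserstein distance is $W_p(\nu,\nu')=\|F_\nu^{-1}-F_{\nu'}^{-1}\|_p$. Recall that $W_1(\nu,\nu')=\|F_\nu-F_{\nu'}\|_1\le W_p(\nu,\nu')$. Total variation and Kullback-Leibler divergence are denoted by TV and KL. Constants in $\lesssim$, $\gtrsim$, $O$ and $\Theta$ depend on $p$ only.

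## 2 Background on one-step distributions

### 2.1 Markov decision process

Consider a finite Markov decision process (MDP) with kernel $P$, rewards $r(x,a,x')\in[0,1]$ and discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Fix a policy $\pi$ and an initial pair $(x_0,a_0)$, and let $X_t$ and $r_t$ be the resulting states and rewards.

We multiply all returns by $1-\gamma$, so that they lie in $[0,1]$. Accuracy $\varepsilon$ thus means $H\varepsilon$ in the original units. With $V^\pi$ the value function, let
$$G_t=(1-\gamma)\sum_{j<t}\gamma^jr_j,\qquad v=(1-\gamma)V^\pi .$$

A *rollout* from $x$ follows $\pi$ and reports the reward received at an independent random time, equal to $t\ge0$ with probability $(1-\gamma)\gamma^t$. It lies in $[0,1]$, has mean $v(x)$, and uses $H$ transitions on average.

### 2.2 Distributional targets

**Definition 2.1 ($n$-step distribution).** For $n\ge1$, let $\nu_n$ be the law of $Y_n=G_n+\gamma^nv(X_n)$. Let $\nu_\infty$ be the law of $Y_\infty=G_\infty$, and set $\gamma^\infty=0$.

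Thus $\nu_\infty$ is the DistrRL target, and $\nu_1$ is the one-step fixed point at $(x_0,a_0)$ (Achab et al., 2023, Proposition 3.2).

Take $K\ge2$ evenly spaced atoms from $0$ to $1$, with mesh $\Delta=1/(K-1)$. The Cramér projection $\Pi_{\mathcal C}$ splits each Dirac mass between its two neighboring atoms while preserving its mean. One-step categorical DistrRL converges to $\eta=\Pi_{\mathcal C}\nu_1$ (Achab et al., 2023, Theorem 4.1), and $W_1(\eta,\nu_1)\le\Delta/2$.

**Example 2.2 (Coin MDP).** There is a single action. The initial state leads to a middle state $x$ with probability $P_x$ and reward $0$. With probability $q_x$, the process then enters an absorbing state and all further rewards are $1$. Otherwise it enters another absorbing state and all further rewards are $0$. Here $\nu_\infty$ is supported on $\{0,\gamma\}$ and has one parameter, whereas $\nu_1=\sum_xP_x\delta_{\gamma q_x}$ records the distribution of all the biases.

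## 3 Lower bounds

### 3.1 Formal definitions

The learner knows the state and action sets, $\gamma$, $\pi$ and $(x_0,a_0)$. It is *$\varepsilon$-accurate* on a class of MDPs if, in each of them, its output is a probability measure within $\varepsilon$ of the target with probability at least $3/4$.

**Definition 3.1 (Reset access).** A query consists of an action and a state, which must be $x_0$ or a state already observed. It returns a fresh transition and its reward. Queries may be adaptive. Let $N_{n,p}(\varepsilon)$ be the smallest query budget of a learner that is $\varepsilon$-accurate for $\nu_n$ in $W_p$ on all finite MDPs with discount factor $\gamma$.

**Definition 3.2 (Trajectory access).** The learner observes independent trajectories of unlimited length, started at $(x_0,a_0)$ and following $\pi$. Let $M(S,\varepsilon)$ be the smallest number of trajectories with which a learner is $\varepsilon$-accurate for $\nu_1$ in $W_1$ on all MDPs with $S$ states and discount factor $\gamma$.

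### 3.2 Main results

Throughout, $\varepsilon_0>0$ is a sufficiently small absolute constant and $0<\varepsilon\le\varepsilon_0$.

**Theorem 3.1 (Resets).** For every $1\le p<\infty$ and $1\le n\le\infty$,
$$N_{n,p}(\varepsilon)\gtrsim H\big(\varepsilon^{-2p}+\gamma^{2n}\varepsilon^{-3}\big).$$

**Theorem 3.2 (Trajectories).** For every $S\ge4$,
$$M(S,\varepsilon)\gtrsim\frac{S}{\varepsilon^2\log(e+S\varepsilon)}.$$

By comparison, the empirical law of $M$ returns has expected $W_1$ error at most $\int_0^1\sqrt{F_{\nu_\infty}(1-F_{\nu_\infty})/M}\le1/(2\sqrt M)$, whatever $S$ is.

**Corollary 3.3 (Categorical target).** Let $\varepsilon\le\varepsilon_0/2$, and consider learners that are $\varepsilon$-accurate for $\eta$ in $W_1$.

1. With resets, they need $\gtrsim H\min(K,1/\varepsilon)\,\varepsilon^{-2}$ queries.
2. With trajectories and $K>1/\varepsilon$, the bound of Theorem 3.2 applies.

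All the hard instances have one action, so these bounds hold for control as well as for evaluation. They hold even though the pair of interest is visited in every episode.

## 4 Minimax optimal algorithms

### 4.1 Multilevel estimation with resets

We write the target CDF as a telescoping sum whose expensive terms are small. Let $\sigma=\gamma^n$, and let $n'$ be the smaller of $n$ and $\min\{t:\gamma^t\le\varepsilon\}$.

**Algorithm 1.**

1. Put $t_j=\min(n',j\lceil H\rceil)$. For each $j\ge1$ with $t_{j-1}<n'$, define the *truncation increment* $\mathbf 1_{G_{t_j}}-\mathbf 1_{G_{t_{j-1}}}$, computed along one trajectory.
2. If $\sigma>\varepsilon$, let $Z_m=G_n+\sigma\bar R_m$, where $\bar R_m$ averages $m$ independent rollouts from $X_n$. Put $d_\ell=\sigma2^{-\ell/2}$ and $L=\min\{\ell:d_\ell\le\varepsilon\}$. Define the further increments
$$\Xi_0=\mathbf 1_{Z_1}-\mathbf 1_{G_n},\qquad \Xi_\ell=\mathbf 1_{(Z'+Z'')/2}-\tfrac12(\mathbf 1_{Z'}+\mathbf 1_{Z''})\quad(1\le\ell\le L).$$
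Here $Z',Z''$ are copies of $Z_{2^{\ell-1}}$ that share $(G_n,X_n)$ and use disjoint rollouts.
3. Average independent copies of each increment, in the numbers given by (3) in Appendix C. Let $\widehat F$ be $\mathbf 1_0$ plus the sum of these averages.
4. Output a law on $[0,1]$ whose CDF minimizes the distance to $\widehat F$ in the norm (1), up to an additive $\varepsilon^p$.

### 4.2 Square-root smoothing with trajectories

Without resets, the number of observations of each successor state is imposed. Plugging in empirical values is then suboptimal. We instead estimate a smoothed target without bias. The smoothing acts on the square roots of the Poisson intensities, a scale on which the noise has constant size.

Take $K=1+\lceil1/\varepsilon\rceil$, and let $\Phi(y)$ be the CDF of $\Pi_{\mathcal C}\delta_y$ restricted to $[0,1]$. These functions span a finite-dimensional space. For $w\in\mathbb R^2$ and $z\in\mathbb C^2$, define
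$$\Psi(w)=|w|^2\,\Phi\big(w_1^2/|w|^2\big),\qquad \widetilde\Psi(z)=\int_{\mathbb R^2}\Psi(u)\,\kappa(z-u)\,du ,$$
with $\Psi(0)=0$. Here $\kappa(z)=T^2k(Tz_1)k(Tz_2)$ for a parameter $T\ge1$, and $k$ is the probability density proportional to $(\sin z/z)^4$. The function $\widetilde\Psi$ is entire and even in each variable. Hence $\widetilde\Psi(z)=g(z_1^2,z_2^2)$ for an entire function $g$.

**Algorithm 2** (parameters $M$ and $T$).

1. Draw a $\mathrm{Poisson}(M)$ number of trajectories. From each, keep $X_1$ and a Bernoulli bit whose parameter is the reward at an independent geometric time, as in a rollout.
2. For each state $x$, let $U_x$ and $U'_x$ count the trajectories with $X_1=x$ and bit $1$ or $0$, respectively.
3. Compute $\widehat F=M^{-1}\sum_x\widehat g(U_x,U'_x)$, where $\widehat g(i,j)=(1+\partial_1)^i(1+\partial_2)^jg(0,0)$.
4. Output a law on the $K$ atoms whose CDF is closest to $\widehat F$ in $L^1[0,1]$.

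### 4.3 Sample complexity analysis

**Theorem 4.1.** Both lower bounds are attained.

1. For $p\ne3/2$, $N_{n,p}(\varepsilon)\lesssim H(\varepsilon^{-2p}+\gamma^{2n}\varepsilon^{-3})$. For $p=3/2$, the same holds with the second term multiplied by $\log^3(1/\varepsilon)$.
2. $M(S,\varepsilon)\lesssim S/(\varepsilon^2\log(e+S\varepsilon))$.

In $W_1$, the two frameworks compare as follows.

| | DistrRL | One-step DistrRL |
|---|---|---|
| Transitions, with resets | $\Theta(H\varepsilon^{-2})$ | $\Theta(H\varepsilon^{-3})$ |
| Trajectories | $O(\varepsilon^{-2})$ | $\Theta\big(S\varepsilon^{-2}/\log(e+S\varepsilon)\big)$ |

With resets, the $n$-step target is as cheap in $W_1$ as the full one exactly when $\gamma^n\lesssim\sqrt\varepsilon$. This takes about half the number of steps that guarantees $W_1(\nu_n,\nu_\infty)\le\varepsilon$. For $n=1$ and general $p$, the exponent of $1/\varepsilon$ is $\max(3,2p)$, so the polynomial gap closes at $p=3/2$.

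## 5 Conclusion

One-step DistrRL obtains contractive operators by replacing an observable random variable with a conditional expectation. We determined the minimax price of this replacement in two access models. With resets, we also showed how the price decreases as more steps are kept.

The separation concerns a prescribed pair. When every pair must be estimated, the value function has to be learned everywhere in either framework. Our upper bounds concern evaluation only, and their constants are not optimized. Matching upper bounds for control, and the logarithm at $p=3/2$, remain open.

## References

- M. Achab. *Ranking and risk-aware reinforcement learning*. PhD thesis, 2020.
- M. Achab, R. Alami, Y. A. Dahou Djilali, K. Fedyanin, E. Moulines. One-step distributional reinforcement learning. arXiv:2304.14421, 2023.
- M. G. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
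- K. Bujok, B. Hambly, C. Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodol. Comput. Appl. Probab.*, 2015.
- Z. Cheng, Z. Zhang. Near minimax rates for quantile distributional reinforcement learning. arXiv:2610.29595, 2026.
- M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- M. B. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA JUQ*, 2019.
- M. B. Giles, T. Nagapetyan, K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA JUQ*, 2015.
- M. Gordy, S. Juneja. Nested simulation in portfolio risk measurement. *Manag. Sci.*, 2010.
- Y. Han, J. Jiao, T. Weissman. Local moment matching. *COLT*, 2018.
- Y. Han, K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. *SODA*, 2021.
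- S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.
- J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- E. C. Kaya, A. Hashemi. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.
- Y. Peng, L. Zhang, Z. Zhang. Statistical efficiency of distributional temporal difference learning. *NeurIPS*, 2024.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
- M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, W. Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. *NeurIPS*, 2024.
- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.
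- R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: distribution functional estimation in infinite-armed bandits. *NeurIPS*, 2022.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A Proof of Theorem 3.1 and Corollary 3.3

We use a version of Assouad's lemma.

**Lemma A.1.** For each $\tau\in\{0,1\}^B$, draw an MDP with target $\nu$ from a prior indexed by $\tau$. Let $\mathbb P_\tau$ be the resulting law of the learner's data. Suppose there are nonnegative functionals $f_b^0,f_b^1$ such that, for every law $\widehat\nu$,
$$f_b^0(\widehat\nu)+f_b^1(\widehat\nu)\ge32\varepsilon/B,\qquad W_1(\widehat\nu,\nu)\ge\sum_bf_b^{\tau_b}(\widehat\nu).$$
Suppose also that $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})$, averaged over pairs differing in one coordinate, is at most $1/4$. Then the learner is not $\varepsilon$-accurate in $W_1$.

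*Proof.* Take $\tau$ uniform, and guess $\tau_b$ by minimizing $f_b^i(\widehat\nu)$ over $i$. Each wrong guess contributes at least $16\varepsilon/B$ to the sum. For an accurate learner, the expected fraction of wrong guesses is therefore at most $1/4+1/16$. But the two error probabilities of any test sum to at least $1-\mathrm{TV}$, so this fraction is at least $3/8$. ∎

We also use that Bernoulli laws with parameters in $[1/4,3/4]$ differing by $\delta$ have KL divergence at most $6\delta^2$.

**The term $H\varepsilon^{-2p}$.** Let $m=\lfloor H\rfloor$, so that $\gamma^m\ge1/4$. The initial state leads uniformly to one of $B$ disjoint deterministic chains of $m$ states. The last state of chain $b$ has a self-loop with reward $\xi_b\in\{0,1\}$. All other rewards vanish. For every $n$, we have $\nu_n=B^{-1}\sum_b\delta_{\gamma^m\xi_b}$.

Draw the $\xi_b$ independently, with mean $1/2$ under one hypothesis and $1/2+\delta$ under the other, where $\delta=2(9\varepsilon)^p$. For $B$ large, their average is within $\delta/4$ of its mean with probability at least $15/16$. Two such targets from different hypotheses are at $W_p$ distance at least $\frac14(\delta/2)^{1/p}>2\varepsilon$. An accurate learner thus gives a test whose error probabilities sum to at most $5/8$.

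Observing one $\xi_b$ requires $m$ queries inside chain $b$. By the chain rule, the KL divergence between the two hypotheses after $N$ queries is at most $6\delta^2N/m$. Pinsker's inequality yields $N\gtrsim H\varepsilon^{-2p}$.

**The term $H\sigma^2\varepsilon^{-3}$, where $\sigma=\gamma^n$.** If $\sigma<512\varepsilon$, this term is dominated by the first one. Otherwise, put
$$s=32\varepsilon,\qquad \delta=2(1+\gamma)s/\sigma\le1/4 .$$
For a spacing $\rho\ge s$, let $B=1+\lfloor1/(2\rho)\rfloor$ and $c_b=(b-1)\rho\le1/2$ for $1\le b\le B$.

The initial state leads uniformly to one of $B$ disjoint branches. Branch $b$ moves deterministically to a state $u_b$, reached at time $n$. This state loops with probability $\gamma$. Otherwise it enters a good absorbing state with conditional probability $q_b=1/2+\tau_b\delta$, and a bad one with conditional probability $1-q_b$.

Every transition of branch $b$, including the initial one, pays $c_b$. Transitions into its good state, including that state's self-loop, pay an additional $1/2$. The number $J$ of loops at $u_b$ satisfies $\mathbb E\gamma^J=1/(1+\gamma)$. Hence
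$$\nu_n=\frac1B\sum_b\delta_{y_b+\tau_bs},\qquad y_b=c_b+\frac{\sigma}{4(1+\gamma)}.$$
These atoms are ordered by $b$. With $I_b=((b-1)/B,b/B)$, the functionals
$$f_b^i(\widehat\nu)=\Big|\int_{I_b}F_{\widehat\nu}^{-1}-\frac{y_b+is}{B}\Big|$$
satisfy the conditions of Lemma A.1.

Flipping $\tau_b$ affects only queries at $u_b$, each of which contributes at most $6\delta^2/H$ to the KL divergence. Under each $\tau$, the expected numbers of queries at $u_1,\dots,u_B$ sum to at most $N$. By the inequalities of Pinsker and Jensen, the average total variation is at most $\sqrt{3\delta^2N/(HB)}$. Accuracy therefore requires
$$N\gtrsim HB/\delta^2\gtrsim H\sigma^2/(\rho\varepsilon^2).$$
Taking $\rho=s$ and using $W_p\ge W_1$ proves Theorem 3.1.

**The corollary.** For part 1, take $n=1$ and $\rho=s+2\Delta$. The projections of the $B$ atoms have ordered supports and unchanged means. Thus $\int_{I_b}F_\eta^{-1}=(y_b+\tau_bs)/B$, and the same argument applies. For part 2, we have $W_1(\eta,\nu_1)\le\varepsilon$, so Theorem 3.2 applies at accuracy $2\varepsilon$. ∎

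## B Proof of Theorem 3.2

We use Example 2.2 with $S_0=S-3$ middle states. A trajectory reveals only a state $x\sim P$ and a $\mathrm{Bernoulli}(q_x)$ bit. Since $\gamma\ge1/2$, an accurate learner estimates $\nu=\sum_xP_x\delta_{q_x}$ within $2\varepsilon$. Put
$$\Lambda=\log(e+S\varepsilon),\qquad D=32\lceil\Lambda\rceil,\qquad s=64\varepsilon .$$
We show that the number $M$ of trajectories satisfies $M\gtrsim S/(\varepsilon^2D)$.

### B.1 The case $s(D+1)\le1/2$

Form $B=\min\big(S_0,\lfloor1/(2s(D+1))\rfloor\big)$ groups of $k=\lfloor S_0/B\rfloor$ states. Let $P$ be uniform on these $Bk\ge S_0/2$ states. For $x$ in group $b$, set
$$q_x=y_b+sJ_x,\qquad y_b=\tfrac14+(b-1)s(D+1).$$
The $J_x$ are independent $\mathrm{Binomial}(D,1/2)$ variables conditioned to have parity $\tau_b$. All biases lie in $[1/4,3/4]$, and the groups are ordered.

Let $E_b^i$ be the set of biases allowed in group $b$ under parity $i$. The sets $E_b^0$ and $E_b^1$ are $s$ apart. Hence $f_b^i(\widehat\nu)=\int_{I_b}\mathrm{dist}(F_{\widehat\nu}^{-1},E_b^i)$ satisfies the conditions of Lemma A.1 at accuracy $2\varepsilon$.

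The two conditioned binomial laws have the same moments of order below $D$, because a $D$-th finite difference annihilates polynomials of smaller degree.

Condition on the sequence of middle states, whose law does not depend on $\tau$. Bits from distinct states are then independent. Suppose a state of group $b$ produces bits $\xi_1,\dots,\xi_m$. Given $J_x$, their density with respect to $\mathrm{Bernoulli}(y_b)^{\otimes m}$ is
$$\prod_{i\le m}(1+sJ_x\chi_i),\qquad\chi_i=\frac{\xi_i-y_b}{y_b(1-y_b)}.$$
Under this reference law, the $\chi_i$ are independent and centered, with variance at most $6$. Expand the product and average over $J_x$. By Cauchy-Schwarz and orthogonality, the total variation $t_m$ between the two parities satisfies
$$4t_m^2\le\sum_{j\ge D}\binom mj(6s^2D^2)^j .$$
With $\lambda=M/(Bk)$, the visit count satisfies $\mathbb E\binom mj\le\lambda^j/j!\le(e\lambda/j)^j$. If $6e\lambda s^2D\le1/4$, it follows that $\mathbb Et_m\le2^{-D}$. Flipping $\tau_b$ then changes the law of the data by at most $k2^{-D}$ in total variation.

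Either $k=1$ or $k\le256(D+1)S\varepsilon$. Since $2^{D/2}\ge\max(S\varepsilon,1024(D+1))$, we get $k2^{-D}\le1/4$. Lemma A.1 therefore forces $M>Bk/(24es^2D)\gtrsim S/(\varepsilon^2D)$.

### B.2 The case $s(D+1)>1/2$

Here $\varepsilon\Lambda\gtrsim1$. Taking $\varepsilon_0$ small makes $S$ as large as needed and ensures $S\varepsilon\ge\sqrt S$. In particular, $S2^{-D/2}\le S^{-4}$.

**Two priors.** For an integer $m\le D/4$ chosen below, let $\omega$ be the Jackson density on $[-\pi,\pi]$, proportional to $(\sin(m\theta/2)/\sin(\theta/2))^4$. It is a trigonometric polynomial of degree $2m-2$, and satisfies the standard bounds $\omega\lesssim m$ and $\int\theta^2\omega\lesssim m^{-2}$.

Prior $i\in\{0,1\}$ gives mass $(2\pi/D)\,\omega(\theta)$ to each node $\theta=\pi j/D$ with $-D<j\le D$ and $j\equiv i\pmod 2$. Each of these two grids integrates trigonometric polynomials of degree below $D$ exactly. Both priors are therefore probability measures. Moreover, the moments of
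$$a(\theta)=\beta\sin^2(\theta/2),\qquad\beta=D/(8e),$$
up to order $D/2$ agree under both priors with those under $\omega$. In particular, $\mathbb Ea\lesssim\lambda$, where now $\lambda=\beta/m^2$.

Draw the $\theta_x$ independently from prior $i$, and set
$$a_x=a(\theta_x),\quad Z=\sum_x(a_x+\lambda),\quad P_x=\frac{a_x+\lambda}Z,\quad q_x=q(\theta_x)=\frac{a_x}{a_x+\lambda}.$$

**Separation.** Let $E$ be the set of values of $q$ at even nodes, and let $f=\mathrm{dist}(\cdot,E)$. This function is $1$-Lipschitz, and $\int f\,d\nu=0$ under prior $0$.

Under prior $1$, there are absolute constants $0<c<1<C$ such that $c/m\le|\theta|\le C/m$ with probability at least $1/2$. Indeed, at most $cD/m$ odd nodes have $|\theta|<c/m$, and each has mass $O(m/D)$. The upper tail is controlled by Markov's inequality for $a\ge\beta\theta^2/\pi^2$.

The function $q$ is even and increases on $[0,\pi]$. If $m\ge C$, its derivative is $\gtrsim m$ on $[c/(2m),2C/m]$. Hence $f(q(\theta))\gtrsim m/D$ at every odd node with $c/m\le|\theta|\le C/m$.

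By the inequalities of Hoeffding and Markov, with probability at least $7/8$ at least a quarter of the states have such a node and $Z\lesssim S_0\lambda$. On this event, $\int f\,d\nu\ge c_1m/D$ for an absolute constant $c_1>0$.

Choose $m=\lceil\max(C,5\varepsilon D/c_1)\rceil$. Since $\varepsilon D\gtrsim1$, we have $m\lesssim\varepsilon D$, and so $m\le D/4$ when $\varepsilon_0$ is small. Testing whether $\int f\,d\widehat\nu>2\varepsilon$ now distinguishes the priors with error probabilities summing to at most $5/8$.

**Indistinguishability.** Suppose $M\le S_0\lambda/2$. At each state $x$, generate independently $\mathrm{Poisson}(a_x)$ ones and $\mathrm{Poisson}(\lambda)$ zeros. Listed in random order, these form a $\mathrm{Poisson}(Z)$ number of independent trajectories. By Chebyshev's inequality, there are fewer than $M$ with probability at most $4/(S_0\lambda)\lesssim D/S$, which is below $1/16$. The counts thus allow a test with error probabilities summing to at most $3/4$.

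On the other hand, expanding $e^{-a}a^j/j!$ in powers of $a$ gives
$$\sum_j\Big|(\mathbb E_0-\mathbb E_1)\frac{e^{-a}a^j}{j!}\Big|\le\sum_l\frac{2^l}{l!}\big|(\mathbb E_0-\mathbb E_1)a^l\big|\le\sum_{l>D/2}\frac{(2\beta)^l}{l!}\le2^{-D/2}.$$
The two laws of all the counts are therefore within $S^{-4}$ in total variation, a contradiction. Hence $M>S_0\lambda/2\gtrsim SD/m^2\gtrsim S/(\varepsilon^2D)$. ∎

## C Proof of Theorem 4.1

In both parts, it suffices to obtain expected error $O(\varepsilon)$ at the stated expected cost. We then rescale $\varepsilon$ by a constant, abort at eight times the bound on the expected cost, and apply Markov's inequality twice.

### C.1 Reset access

For $f\in L^2(\mathbb R)$ supported in $[0,1]$, let $A_hf(t)=h^{-1}\int_t^{t+h}f$, and define
$$\|f\|_{(1)}=\|f\|_2,\qquad\|f\|_{(p)}=\int_0^1h^{p-2}\|A_hf\|_2\,dh\quad(p>1).\tag{1}$$

**Lemma C.1.** For laws $\nu,\nu'$ on $[0,1]$ with CDFs $F,F'$, we have $W_p^p(\nu,\nu')\lesssim\|F-F'\|_{(p)}$.

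*Proof.* For $p=1$, use Cauchy-Schwarz. For $p>1$, let $(X,X')$ be the quantile coupling. Then
$$\mathbb P(X\le t,\ X'>t+h)=\big(F(t)-F'(t+h)\big)_+\le\big(A_h(F-F')(t)\big)_+ .$$
Adding the symmetric inequality and integrating in $t$ gives
$$\mathbb E(|X-X'|-h)_+\le\|A_h(F-F')\|_1\le\sqrt2\,\|A_h(F-F')\|_2 .$$
Conclude with the identity $x^p=p(p-1)\int_0^1h^{p-2}(x-h)_+\,dh$ for $x\in[0,1]$. ∎

**Bias.** The expectations of the increments telescope, so $\mathbb E\widehat F$ is the CDF of a law $\nu'$ on $[0,1]$. If $\sigma\le\varepsilon$, it is the law of $G_{n'}$, and $|G_{n'}-Y_n|\le\varepsilon$. Otherwise it is the law of $Z_{2^L}$, and Hoeffding's inequality gives $\mathbb E|Z_{2^L}-Y_n|^p\lesssim d_L^p$. In both cases $W_p(\nu',\nu_n)\lesssim\varepsilon$.

**Fluctuations.** Define the *size* of an increment $\Xi$ by replacing each $L^2$ norm in (1) with its root mean square. If $\Xi$ has size at most $\alpha$, the average $\bar\Xi$ of $m$ independent copies satisfies
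$$\mathbb E\|\bar\Xi-\mathbb E\Xi\|_{(p)}\le\alpha/\sqrt m .\tag{2}$$
For each increment, we now give a bound $\alpha$ on its size and a bound $c$ on its expected number of queries.

Since $A_h$ is nonexpansive in $L^2$, the $j$-th truncation increment admits $\alpha^2\lesssim e^{-j}$ and $c=2jH$. The increment $\Xi_0$ admits $\alpha^2\lesssim\sigma$ and $c=n+H$.

For $\ell\ge1$, put $d=|Z'-Z''|/2$. The function $\Xi_\ell$ equals $-1/2$ and $1/2$ on two adjacent intervals of length $d$, and vanishes elsewhere. Its squared $L^2$ norm is $d/2$, and that of its primitive is $d^3/6$. Therefore
$$\|A_h\Xi_\ell\|_2^2\le\min(d,\ d^3/h^2).$$
Hoeffding's inequality gives $\mathbb Ed\lesssim d_\ell$ and $\mathbb Ed^3\lesssim d_\ell^3$. Let $\bar p=\min(p,7/4)$. For $p>1$, the size of $\Xi_\ell$ is at most a constant times
$$\int_0^1h^{\bar p-2}\min\big(d_\ell^{1/2},\ d_\ell^{3/2}/h\big)\,dh\lesssim d_\ell^{\bar p-1/2}.$$
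For $p=1$, the same final bound is immediate. So $\Xi_\ell$ admits $\alpha\lesssim d_\ell^{\bar p-1/2}$ and $c=n+H\sigma^2/d_\ell^2$.

**Allocation.** Index all the increments by $i$, let $\Sigma=\sum_i(\alpha_i^2c_i)^{1/3}$, and use
$$m_i=\big\lceil\varepsilon^{-2p}\,\Sigma^2(\alpha_i/c_i)^{2/3}\big\rceil\tag{3}$$
copies of increment $i$. By (2), $\mathbb E\|\widehat F-F_{\nu'}\|_{(p)}\le\varepsilon^p$. The triangle inequality and Lemma C.1 give $\mathbb EW_p^p(\widehat\nu,\nu')\lesssim\varepsilon^p$. Hence $\mathbb EW_p(\widehat\nu,\nu_n)\lesssim\varepsilon$.

The expected cost is at most $\varepsilon^{-2p}\Sigma^3+\sum_ic_i$. There are $O(\log(1/\varepsilon))$ increments, $n'\lesssim H\log(1/\varepsilon)$ and $2^L\le2\varepsilon^{-2}$. Thus $\sum_ic_i\lesssim H\varepsilon^{-2}$. Using $n\gamma^n\le H$ and summing geometric series,
$$\Sigma^3\lesssim H+H\sigma^2\Big(\sum_{\ell=1}^Ld_\ell^{(2\bar p-3)/3}\Big)^3,$$
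where the sum is empty if $\sigma\le\varepsilon$. The cubed sum is $O(\varepsilon^{2p-3})$ for $p<3/2$, $O(\log^3(1/\varepsilon))$ for $p=3/2$, and $O(1)$ for $p>3/2$. This proves part 1. ∎

### C.2 Trajectory access

The next lemma is the classical Poisson-Charlier isometry, written with complex Gaussians.

**Lemma C.2.** Let $g$ be entire on $\mathbb C^2$, with values in a finite-dimensional Hilbert space, and suppose $\|g(z)\|\le Ce^{C|z|}$ for some $C$. Define $\widehat g$ as in Algorithm 2. Let $U,U'$ be independent Poisson variables with means $a,b$. Let $\Gamma_1,\Gamma_2$ be independent standard complex Gaussians, with $\mathbb E|\Gamma_i|^2=1$. Then
$$\mathbb E\,\widehat g(U,U')=g(a,b),\qquad\mathbb E\|\widehat g(U,U')\|^2=\mathbb E\|g(a+\sqrt a\,\Gamma_1,\ b+\sqrt b\,\Gamma_2)\|^2 .$$

*Proof.* In one variable, $g(z)=e^{sz}$ gives $\widehat g(j)=(1+s)^j$, and
$$\mathbb E(1+s)^U(1+t)^U=e^{a(s+t+st)}=\mathbb E\,e^{s(a+\sqrt a\,\Gamma_1)}e^{t(a+\sqrt a\,\overline{\Gamma_1})}.$$
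Comparing coefficients in $s,t$ and using independence proves both identities for polynomials.

By Cauchy's estimates, the Taylor polynomials of $g$ share a bound $C'e^{C'|z|}$. They therefore converge to $g$ in the Gaussian $L^2$ space, and their transforms form a Cauchy sequence in the Poisson $L^2$ space. The limit is $\widehat g$, because each $\widehat g(i,j)$ involves only finitely many Taylor coefficients. ∎

Let $P_x=P(x\mid x_0,a_0)$ and $y_x=(1-\gamma)r(x_0,a_0,x)+\gamma v(x)$. Given $X_1=x$, the bit in Algorithm 2 has mean $y_x$. All the counts are therefore independent Poisson variables, with means $MP_xy_x$ and $MP_x(1-y_x)$. Let $w_x\in\mathbb R^2$ collect the square roots of these two means. Then
$$\sum_x|w_x|^2=M,\qquad F_\eta=M^{-1}\sum_x\Psi(w_x).$$

Within a grid cell, $\Phi'(y)$ is $-1/\Delta$ times the indicator of that cell. So $\Phi$ is $1$-Lipschitz into $L^1$ and $\sqrt K$-Lipschitz into $L^2$, and has norm at most $1$ in both. Differentiating $\Psi$ in polar coordinates gives
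$$\|\Psi(w+u)-\Psi(w)\|_1\lesssim|u|(|w|+|u|),\qquad\|\Psi(w+u)-\Psi(w)\|_2\lesssim\sqrt K\,|u|(|w|+|u|).\tag{4}$$

**Bias.** By (4), $\|\widetilde\Psi(w)-\Psi(w)\|_1\lesssim|w|/T+1/T^2$. Lemma C.2, whose growth condition is checked in (6) below, and Cauchy-Schwarz give
$$\|\mathbb E\widehat F-F_\eta\|_1\lesssim\sqrt{\frac S{MT^2}}+\frac S{MT^2}.\tag{5}$$

**Variance.** The kernel satisfies $|k(z)|\lesssim e^{4|\mathrm{Im}\,z|}(1+|\mathrm{Re}\,z|)^{-4}$. By analytic continuation, $\int\kappa(\zeta-u)\,du=1$ for every $\zeta\in\mathbb C^2$. Thus, for real $w$,
$$\widetilde\Psi(w+\zeta)-\Psi(w)=\int\big(\Psi(w+u)-\Psi(w)\big)\kappa(\zeta-u)\,du .$$
By (4) and $T\ge1$,
$$\|\widetilde\Psi(w+\zeta)-\Psi(w)\|_2\lesssim\sqrt K(1+|w|)(1+|\zeta|)^2e^{8T|\zeta|}\le\sqrt K(1+|w|)e^{10T|\zeta|}.\tag{6}$$
Taking $w=0$ shows that $g$ satisfies the growth condition of Lemma C.2.

Now take $w=w_x$, and put $\zeta_i=\sqrt{w_i^2+w_i\Gamma_i}-w_i$ with the principal square root. This root has nonnegative real part, so $|\zeta_i|\le|\Gamma_i|$. Apply Lemma C.2 to $g-\Psi(w_x)$, and then use (6):
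$$\mathbb E\|\widehat g(U_x,U_x')-\Psi(w_x)\|_2^2\lesssim K(1+|w_x|^2)\,\mathbb Ee^{20T|\Gamma|}\lesssim K(1+|w_x|^2)e^{200T^2}.$$
The last step uses $20T|\Gamma|\le200T^2+|\Gamma|^2/2$ and $\mathbb Ee^{|\Gamma|^2/2}=4$. Summing the variances of the independent terms gives
$$\mathbb E\|\widehat F-\mathbb E\widehat F\|_2^2\lesssim Ke^{200T^2}\,\frac{S+M}{M^2}.\tag{7}$$

**Choice of parameters.** If $S\varepsilon\ge e^{400}$, take $T^2=\log(S\varepsilon)/400$ and $M=S/(\varepsilon^2T^2)$. Then (5) is $O(\varepsilon)$, and (7) is $O(\varepsilon^2T^4/\sqrt{S\varepsilon})=O(\varepsilon^2)$. Hence $\mathbb E\|\widehat F-F_\eta\|_1\lesssim\varepsilon$. The final projection at most doubles this error, and $W_1(\eta,\nu_1)\le\varepsilon$.

If $S\varepsilon<e^{400}$, use $M=\lceil S/\varepsilon^2\rceil$ trajectories. Output $\sum_x\widehat P_x\delta_{\widehat y_x}$, built from the empirical state frequencies and bit averages. Its expected error is at most
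$$\mathbb E\|\widehat P-P\|_1+\mathbb E\sum_x\widehat P_x|\widehat y_x-y_x|\lesssim\sqrt{S/M}\le\varepsilon .$$
In this range $\log(e+S\varepsilon)$ is bounded, so part 2 follows. ∎
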